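# A Short Proof of the Average Case Criterion for Learning with Spike Timing Dependent Plasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Legenstein and Maass characterized the binary weight vectors that a linear Poisson neuron can learn from a teacher by spike timing dependent plasticity (STDP). Their criterion concerns the averaged weight dynamics for homogeneous Poisson inputs, in the limit where the exponent $\mu$ of the soft weight bounds tends to 0. We give a short and complete proof of this criterion that neither computes an equilibrium nor analyzes its stability. Necessity, sufficiency and convergence in time all follow from one observation: a weight error that is falling now has been falling at least as fast since training began. For the same averaged dynamics the proof also shows that, as $\mu\to0$, the required training time is the reciprocal of a margin.

## 1 Introduction

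STDP strengthens a synapse when a presynaptic spike precedes a postsynaptic spike, and weakens it otherwise. In the version with soft weight bounds due to Gütig et al. [3], a pair of spikes with time difference $\Delta t=t^{post}-t^{pre}$ changes a weight $w\in[0,1]$ by

$$\Delta w=\begin{cases} W_+\,(1-w)^\mu\, e^{-\Delta t/\tau}, & \text{if } \Delta t>0\\ -W_-\,w^\mu\, e^{\Delta t/\tau}, & \text{if } \Delta t\le 0,\end{cases}\tag{1}$$

where $W_+,W_-,\tau,\mu>0$. Legenstein and Maass [1] asked which target weights this rule can learn when a teacher dictates the postsynaptic spikes (see also the longer study [2]). For the averaged dynamics of a linear Poisson neuron with homogeneous Poisson inputs and $\mu\to0$, they found a necessary and sufficient condition, which plays the role of linear separability in the Perceptron Convergence Theorem.

The argument in [1] goes through the equilibrium of the dynamics. It solves for the equilibrium, asserts that it is unique and stable, deduces convergence from all initial weights, and then evaluates the formula for the equilibrium as $\mu\to0$. In section 2 we replace these steps by one observation on the speed of the weight error. The observation is the one-dimensional case of a classical property of monotone flows [5, 6], and we prove it from scratch. We combine it with the device of Novikoff's proof of the Perceptron Convergence Theorem [7], which sets steady progress against a bound on the total progress. Section 3 draws two further consequences from the same argument.

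## 2 A short proof of the criterion for the convergence of STDP

We use the model of [1]. The inputs $S_1,\dots,S_n$ are jointly stationary and possibly correlated spike trains, written as sums of Dirac-$\delta$ functions. Each is a Poisson process of rate $r>0$. The response kernel $\epsilon\ge0$ vanishes for negative arguments and has integral 1. During training the output of the neuron is clamped to the spike train $S^*$ of a linear Poisson neuron with target weights $\mathbf w^*\in\{0,1\}^n$. That is, given the inputs, $S^*$ is a Poisson process with rate

$$R^*(t)=\sum_{k=1}^n w_k^*\int_0^\infty ds'\,\epsilon(s')\,S_k(t-s').\tag{2}$$

The average case analysis (see [3, 4]) replaces rule (1) by its mean drift. With $\langle\cdot\rangle_E$ denoting the ensemble average, the averaged weights $w_i(t)\in[0,1]$ obey¹

$$\dot w_i=W_+P_i^+\,(1-w_i)^\mu-W_-P_i^-\,w_i^\mu,\qquad P_i^\pm=\int_0^\infty ds\,e^{-s/\tau}\,\langle S_i(t)\,S^*(t\pm s)\rangle_E .\tag{3}$$

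This is Equation 4 of [1]. The coefficients $P_i^\pm$ are constants, by stationarity. The criterion is expressed through the *window correlations*

$$c_{ik}^\pm=1+\frac1\tau\int_0^\infty ds\,e^{-s/\tau}\int_0^\infty ds'\,\epsilon(s')\,C^0_{ik}(\pm s-s'),\tag{4}$$

where $C^0_{ik}(s)=\langle S_i(t)S_k(t+s)\rangle_E/r^2-1$. Since $\epsilon(s')$ and $e^{-s/\tau}/\tau$ both integrate to 1, Eq. 4 can be written as

$$\tau r^2c_{ik}^\pm=\int_0^\infty ds'\,\epsilon(s')\int_0^\infty ds\,e^{-s/\tau}\,\langle S_i(t)\,S_k(t\pm s-s')\rangle_E .\tag{5}$$

These numbers are finite and positive.² Conditioning on the inputs allows us to replace $S^*$ by $R^*$ in Eq. 3, so Eqs. 2 and 5 give

$$P_i^\pm=\tau r^2\sum_{k=1}^n w_k^*\,c_{ik}^\pm .\tag{6}$$

**Definition 2.1** (following [1]) *A target $\mathbf w^*\in\{0,1\}^n$ can be learned if there are $W_+,W_->0$ such that the solution of Eq. 3 satisfies $\lim_{\mu\to0}\lim_{t\to\infty}\mathbf w(t)=\mathbf w^*$ for every $\mathbf w(0)\in[0,1]^n$.*

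**Theorem 2.1** (Legenstein and Maass [1]) *In the model above, $\mathbf w^*$ can be learned if and only if $\mathbf w^*\ne\mathbf 0$ and*

$$\frac{\sum_k w_k^*c_{ik}^+}{\sum_k w_k^*c_{ik}^-}>\frac{\sum_k w_k^*c_{jk}^+}{\sum_k w_k^*c_{jk}^-}\qquad\text{whenever } w_i^*=1 \text{ and } w_j^*=0.\tag{7}$$

**Proof:** Fix $W_+$, $W_-$ and a synapse $i$. By Eq. 3, the error $x=|w_i-w_i^*|\in[0,1]$ obeys

$$\dot x=b_i(1-x)^\mu-a_i\,x^\mu,\tag{8}$$

where $(a_i,b_i)=(W_+P_i^+,\,W_-P_i^-)$ if $w_i^*=1$, and the two entries are exchanged if $w_i^*=0$. We claim:

$$\text{if }\dot x(t)<0,\text{ then }\dot x(s)\le\dot x(t)\text{ for all }s\in[0,t].\tag{$*$}$$

Indeed, let $s_0\ge0$ be minimal with $\dot x<0$ on $(s_0,t]$. For $s\in[s_0,t]$ we have $x(s)\ge x(t)$, hence $\dot x(s)\le\dot x(t)$, because the right side of Eq. 8 is non-increasing in $x$. In particular $\dot x(s_0)<0$, so $s_0=0$ by continuity.

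We apply $(*)$ three times.

(a) Once $\dot x$ is non-negative it remains so. Hence $x$ is eventually monotone and has a limit $x(\infty)$.

(b) If $a_i\le b_i$, start at $x(0)=\frac12$. Then $\dot x(0)=2^{-\mu}(b_i-a_i)\ge0$, so $x(t)\ge\frac12$ for all $t$ and $\mu$.

(c) If $a_i>b_i$, start anywhere. The error cannot fall by more than 1 in total, so $(*)$ gives $\dot x(t)\ge-1/t$. By Eq. 8,

$$a_i\,x(t)^\mu\le b_i+1/t\qquad\text{for all }t>0.\tag{9}$$

Hence $x(\infty)\le(b_i/a_i)^{1/\mu}$, which tends to 0 as $\mu\to0$.

Thus $W_+,W_-$ meet Definition 2.1 exactly when $a_i>b_i$ for all $i$. By Eq. 6 this is impossible for $\mathbf w^*=\mathbf 0$, where all $P_i^\pm$ vanish. For $\mathbf w^*\neq\mathbf 0$ all $P_i^\pm$ are positive, and the condition says that $W_-/W_+$ lies strictly below the ratios $P_i^+/P_i^-$ with $w_i^*=1$ and strictly above those with $w_i^*=0$. Such a positive number exists if and only if each ratio of the first kind exceeds each ratio of the second kind. By Eq. 6, this is condition (7). ∎

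## 3 Training time and other soft weight bounds

The results of this section are not needed for Theorem 2.1. Inequality (9) holds at finite times, and so it tells how long training has to last. For fixed $W_+,W_-$ we call $\gamma=\min_i(a_i-b_i)$ the *margin*. The proof above shows that learning with these parameters succeeds exactly when $\gamma>0$.

**Corollary 3.1** *Consider the dynamics of Eq. 3 with margin $\gamma>0$. If $T>1/\gamma$, then $q=\max_i\,(b_i+1/T)/a_i$ is less than 1, and*

$$\max_i|w_i(t)-w_i^*|\le q^{1/\mu}$$

*for all $t\ge T$, all $\mu>0$ and all initial weights. If $0<T<1/\gamma$, then there are initial weights for which $\mathbf w(T)$ does not tend to $\mathbf w^*$ as $\mu\to0$.*

**Proof:** The first statement follows directly from (9). For the second, choose $i$ with $a_i-b_i=\gamma$ and an initial error $x(0)\in(\gamma T,1)$. By Eq. 8, $\dot x(0)\to-\gamma$ as $\mu\to0$. For small $\mu$ we therefore have $\dot x(0)<0$, and $(*)$ gives $\dot x(t)\ge\dot x(0)$ for all $t$. Hence $\liminf_{\mu\to0}x(T)\ge x(0)-\gamma T>0$. ∎

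Together with step (b), this shows that Theorem 2.1 remains true if the two limits in Definition 2.1 are taken jointly or in the opposite order.

Since the proof never solves for an equilibrium, it does not need the power law in rule (1) either.

**Corollary 3.2** *For $\mu>0$ let $g_\mu:[0,1]\to[0,1]$ be continuous and non-decreasing with $g_\mu(0)=0$. Assume that $g_\mu(x)\to1$ as $\mu\to0$ for every $x\in(0,1]$. Then Theorem 2.1 remains true if $w_i^\mu$ and $(1-w_i)^\mu$ in Eq. 3 are replaced by $g_\mu(w_i)$ and $g_\mu(1-w_i)$.*

**Proof:** The error now obeys $\dot x=b_i\,g_\mu(1-x)-a_i\,g_\mu(x)$. The right side is still continuous and non-increasing, so $(*)$ and (a) hold. In (b) we have $\dot x(0)=g_\mu(\frac12)(b_i-a_i)\ge0$. In (c) we obtain $g_\mu(x(\infty))\le b_i/a_i<1$. For any $\delta\in(0,1)$ and all sufficiently small $\mu$ we have $g_\mu(\delta)>b_i/a_i$, and therefore $x(\infty)<\delta$. The rest of the proof is unchanged. ∎

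## 4 Discussion

The criterion of Legenstein and Maass rests on the fact that, in the averaged dynamics, a falling weight error never speeds up. An error that is not falling at $\frac12$ therefore never gets below $\frac12$, and no error can still be falling faster than $1/t$ at time $t$. The first statement gives necessity and the second gives sufficiency.

The model, the theorem, the formula for the drift coefficients (Eq. 6) and the use of $W_-/W_+$ as a threshold are taken from [1]. Our contribution is the analysis of the dynamics between the last two of these, and the corollaries in section 3. This analysis needs no equilibrium formula, no uniqueness or stability statement, and no passage from stability to global convergence. Our comparison is with the text of [1]. We did not have the text of [2] at hand, and we know of no earlier proof by a different route.

As in [1], all statements concern the mean drift, and fluctuations around it are not treated. Convergence rates that account for such fluctuations were obtained by Dexheimer, Gaudlitz and Schmidt-Hieber [8] for a different, unsupervised STDP rule.

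## Footnotes

¹ Solutions exist for all $t\ge0$ and stay in $[0,1]$. To see this, extend the right side of Eq. 3 to $\mathbb R$ by its values at 0 and 1. It is then continuous and bounded, so Peano's theorem provides a continuously differentiable solution on $[0,\infty)$ from every initial value. The extended right side is non-negative for $w_i\le0$ and non-positive for $w_i\ge1$, so no solution leaves $[0,1]$. This also applies in Corollary 3.2. Our arguments hold for every solution and need no Lipschitz condition.

² Positivity is noted without proof in [1]. By stationarity, the inner integral in Eq. 5 equals its average over $t\in[0,1]$. This average is the expectation of $\sum e^{-|u+s'-t|/\tau}$, where the sum runs over the spikes $t\in[0,1]$ of $S_i$ and the spikes $u$ of $S_k$ with $\pm(u+s'-t)>0$. The sum is non-empty with positive probability, because $S_i$ spikes in $[0,1]$ with positive probability and $S_k$ almost surely has arbitrarily early and arbitrarily late spikes. Its expectation is bounded uniformly in $s'$, because the terms decay exponentially and, by the Cauchy–Schwarz inequality, the spike counts in any two unit intervals have expected product at most $r+r^2$.
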